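# On Affine and Noncommutative Corrections of Approximate Solutions of Linear Inequalities

Claude

*Autonomous unpublished manuscript*

Let $Ax\le b$ be a consistent system in $n$ unknowns, with $A$ of rank $n$. We show that all points satisfying it to within a given tolerance can be moved to exact solutions by a single affine map. The map depends on $b$ and the tolerance, but its displacement is at most $54^n$ times Hoffman's bound for the two-sided system, which does not depend on $b$. A like bound, with $96^n$, holds in every unitarily invariant norm when the unknowns are Hermitian matrices of any order and $A$, $b$ remain scalar. In both cases an exponential factor is unavoidable, even for network flows.

## 1. Introduction

Let $\Omega(b)$ be the set of solutions of a consistent system

$$A_i\cdot x=a_{i1}x_1+\dots+a_{in}x_n\le b_i\qquad(i=1,\dots,m).\tag{1}$$

Hoffman¹ proved that, for $r\ge0$, each point of $\Omega(b+r)$ is within $c|r|$ of $\Omega(b)$, where $c$ depends only on $A$. He corrects a point by passing to the nearest solution, which is a nonlinear operation.

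A footnote to his paper records a remark of Ostrowski about the gauge functions of neighboring convex bodies. This suggests another correction, later used by Robinson:² shrink everything toward an interior point. Such a map is affine, but its constant depends on $b$. For example, if the inequalities $0\le x_1\le\epsilon$, $0\le x_2\le1$ are each relaxed by $\epsilon$, any homothety that restores them moves some point by at least $1/3$.

Can a correction be affine and still have a constant independent of $b$? An affine correction commutes with averaging. It also turns a polynomial curve that nearly satisfies (1) into one of no higher degree that satisfies (1) exactly. We shall show that such a correction always exists, and determine its worst-case cost up to the base of an exponential. The same construction extends Hoffman's theorem to noncommuting unknowns.

The best constant for correcting one point at a time has been characterized in several ways,³ and we measure our bounds against its two-sided form.⁴ Affine rules have been compared with nonlinear ones in robust optimization,⁵ where the quantity compared is the cost of a two-stage program. Matrix solutions of (1) include quantum measurements and quantum magic squares.⁶ We know of no earlier bound, for affine corrections or for matrix solutions of (1), that holds for every $A$ uniformly in $b$.

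## 2. The Main Theorem

We assume that $A$ has rank $n$ and no zero row. A general system reduces to this case if we work in its row space and leave the orthogonal component of $x$ unchanged.

**Definitions.** A *basis* is a set of $n$ linearly independent rows. For $r\ge0$, let $D(r)$ be the convex hull of the vectors $v$ that satisfy $|A_i\cdot v|\le r_i$ for all $i$ in some basis. This set is compact and symmetric. Put $h(\varphi)=\max_{v\in D(r)}\varphi\cdot v$.

For a tuple $X=(X_1,\dots,X_n)$ of Hermitian matrices, $\varphi\cdot X$ means $\sum\varphi_jX_j$. Matrix inequalities refer to the positive semidefinite order. We write $\|\cdot\|$ for the operator norm and $|||\cdot|||$ for an arbitrary unitarily invariant norm.

In this notation, a familiar form of Hoffman's theorem is

$$\Omega(b+r)\subset\Omega(b)+D(r).\tag{2}$$

Indeed, if $\varphi$ has a finite maximum on $\Omega(b)$, duality gives $\mu\ge0$, supported on a basis, with $\varphi=\sum\mu_iA_i$ and maximum $\mu\cdot b$. On $\Omega(b+r)$ we then have $\varphi\cdot x\le\mu\cdot b+\mu\cdot r\le\mu\cdot b+h(\varphi)$, and (2) follows by separation.

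**Theorem.** *Let (1) be consistent and let $r\ge0$.*

*(a) There is an affine map $T$ such that*

$$Tx\in\Omega(b)\quad\text{and}\quad x-Tx\in54^nD(r)\qquad\text{for all }x\in\Omega(b+r).$$

*It can be chosen so that, for all $i$ in some basis, $A_i\cdot Tx=\alpha_iA_i\cdot x+\beta_i$ with $0\le\alpha_i\le1$.*

*(b) Let $X_1,\dots,X_n$ and $R\ge0$ be Hermitian matrices of the same order, with $A_i\cdot X\le b_iI+r_iR$ for all $i$. Then there are Hermitian $Y_1,\dots,Y_n$ and $R'\ge0$ such that*

$$A_i\cdot Y\le b_iI,\qquad\pm\varphi\cdot(X-Y)\le96^nh(\varphi)R',\qquad|||R'|||\le|||R|||$$

*for all $i$, all $\varphi$, and all unitarily invariant norms.*

The proof applies at most $n$ homotheties, each to a larger set of coordinates than the last. Two devices in it come from interior point methods. Vavasis and Ye group coordinates at the gaps between their scales, and Dadush, Huiberts, Natura and Végh estimate circuit ratios by products along paths.⁷ The congruence used for (b) is the usual way of normalizing a quantum measurement.

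Until the last step of the proof, suppose that $\Omega=\Omega(b)$ is bounded and has an interior, and that every $r_i>0$. The theorem is unaffected by a linear change of unknowns, or by multiplying $A_i,b_i,r_i$ by a positive number. Scale each row so that its range on $\Omega$ has length 1. Then take as coordinates the rows of a basis with largest absolute determinant. By Cramer's rule, we obtain the following normalization:

*The unit vectors $e_k$ are rows of $A$, all $|a_{ik}|\le1$, and every row has a range of length 1 on $\Omega$.*

The first lemma decides how far each coordinate may move.

**Lemma 1.** *There are $d_1,\dots,d_n>0$ such that, with $\delta_i=\min\{d_k:a_{ik}\ne0\}$,*

$$r_i+\sum_k|a_{ik}|(d_k-\delta_i)\le\delta_i\quad\text{for all }i,\tag{3}$$

$$\sum_k|\varphi_k|d_k\le3^nh(\varphi)\quad\text{for all }\varphi.\tag{4}$$

*Proof.* We assign the $d_k$ in steps, treating those not yet assigned as 0. Call a row *open* if it has a nonzero entry in an unassigned column. For each open row, let $\tau_i$ be the least $\tau$ such that

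$$r_i+\sum_k|a_{ik}|(d_k-\tau)^+\le\tau.\tag{5}$$

Then (5) holds for all $\tau\ge\tau_i$, and $0<\tau_i\le r_i+\sum|a_{ik}|d_k$. Choose an open row with the greatest $\tau_i$, and call this value $\tau$. Set $d_k=\tau$ for every unassigned $k$ in its support, and for these $k$ denote the chosen row by $i(k)$. Repeat until all columns are assigned.

Raising a $d_k$ from 0 to $\tau$ does not affect (5) at that value of $\tau$. So every row that was open before the step still satisfies (5) at $\tau$. It follows that the assigned values never increase. A row that ceases to be open at this step therefore has $\delta_i=\tau$, and it satisfies (3).

Write $j\prec k$ if $d_j$ was assigned at an earlier step than $d_k$. Then

$$d_k\le r_{i(k)}+\sum_{j\prec k}|a_{i(k),j}|d_j.$$

For a chain $k_1\prec\dots\prec k_s$, put $c_{uv}=a_{i(k_u),k_v}$ and define its weight to be

$$\omega=r_{i(k_1)}|c_{21}c_{32}\cdots c_{s,s-1}|.$$

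By iteration, $d_k$ is at most the total weight of the chains ending at $k$. We claim that each chain satisfies

$$\omega|\varphi_{k_s}|\le2^{s-1}h(\varphi).\tag{6}$$

There are at most $\binom ns$ chains with $s$ elements, so (6) implies (4).

The matrix $(c_{uv})$ is lower triangular, and $0<|c_{uu}|\le1$. For $1\in U\subset\{1,\dots,s\}$, let $v^U$ be the vector supported on $\{k_u:u\in U\}$ for which

$$A_{i(k_1)}\cdot v^U=r_{i(k_1)},\qquad A_{i(k_u)}\cdot v^U=0\quad(u\in U,\ u\ne1).$$

These rows form a basis together with the unit rows of the remaining columns. Hence $v^U\in D(r)$.

Forward substitution gives $v^U=\sum_{1\in J\subset U}w^J$, where, for $J=\{1=u_1<\dots<u_j\}$,

$$w^J=(-1)^{j-1}r_{i(k_1)}\frac{c_{u_2u_1}\cdots c_{u_ju_{j-1}}}{c_{u_1u_1}\cdots c_{u_ju_j}}\;e_{k_{u_j}}.$$

By inclusion and exclusion, $w^{\{1,\dots,s\}}$ is a signed sum of the $2^{s-1}$ vectors $v^U$. It is also a multiple of $e_{k_s}$ whose coefficient has absolute value at least $\omega$. This proves (6). ∎

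Renumber the columns so that $d_1\ge\dots\ge d_n$. Call $p$ a *cut* if $d_p\ge10^{k-p}d_k$ for every $k>p$. Let the cuts be $p_1<\dots<p_q=n$, and put $p_0=0$ and $t_l=p_l-p_{l-1}$. The index $p_l$ is the first maximizer of $10^kd_k$ over $k>p_{l-1}$. Thus

$$d_k\le10^{t_l-1}d_{p_l}\qquad(p_{l-1}<k\le p_l).\tag{7}$$

Let $k(i)$ be the last column in which row $i$ is nonzero, so that $\delta_i=d_{k(i)}$. The row has *level* $l$ if $p_{l-1}<k(i)\le p_l$.

Suppose that row $i$ has level greater than $l$, and put $s=k(i)-p_l$. Then $d_k\ge10^s\delta_i$ for $k\le p_l$. All terms of (3) are nonnegative, so

$$\sum_{k\le p_l}|a_{ik}|\le\frac1{10^s-1},\qquad\sum_{k\le p_l}|a_{ik}|d_k\le\frac{10}9\delta_i.\tag{8}$$

We next choose the centers of the homotheties. Put

$$\sigma_i(x)=b_i-A_i\cdot x,\qquad\gamma_l=\tfrac32t_l(t_l+1)10^{t_l-1}.$$

**Lemma 2.** *There are points $y^1,\dots,y^n$ and $z^1,\dots,z^q$ in $\Omega$ such that every row $i$ of level $l$ satisfies*

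$$\sigma_i(y^{k(i)})\ge\frac2{3(k(i)-p_{l-1}+1)},\qquad\gamma_ld_{p_l}\sigma_i(z^l)\ge\delta_i.$$

*Proof.* Let $k=p_{l-1}+j$, where $1\le j\le t_l$. Project $\Omega$ onto the $j$ coordinates $p_{l-1}+1,\dots,k$, and choose $y^k\in\Omega$ over the centroid of the projection. We use a classical fact:⁸ on a $j$-dimensional convex body, the maximum of a linear function exceeds its value at the centroid by at least $1/(j+1)$ of the length of its range.

If $k(i)=k$, let $f$ be the part of $A_i$ in these $j$ coordinates. By (8), the remaining part has a range of length $\eta\le1/(10^j-1)$ on $\Omega$. So the range of $f$ has length at least $1-\eta$. Comparing $y^k$ with a point of $\Omega$ that maximizes $f$, we find

$$\sigma_i(y^k)\ge\frac{1-\eta}{j+1}-\eta=\frac{1-(j+2)\eta}{j+1}\ge\frac2{3(j+1)}.$$

Let $z^l$ be the mean of the $y^k$ with $p_{l-1}<k\le p_l$. Since $\sigma_i\ge0$ on $\Omega$, each row of level $l$ has $\sigma_i(z^l)\ge2/(3t_l(t_l+1))$. Now apply (7). ∎

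**Lemma 3.** *If $x$ satisfies the inequalities of level at most $l$, then $|x_k-z^l_k|\le2$ for all $k\le p_l$.*

*Proof.* For $l=q$ we have $x\in\Omega$, and the assertion follows from the normalization.

For $l<q$, let $w$ be a convex combination of the $y^k$, $k>p_l$, in which $y^k$ has weight at least $2^{-(k-p_l)}$. Consider a row of level greater than $l$, and put $s=k(i)-p_l$. Lemma 2 and (8) give

$$\sigma_i(w)\ge\frac{2\cdot2^{-s}}{3(s+1)}\ge\frac23\,4^{-s}\ge\frac3{2(10^s-1)}\ge\frac32\sum_{k\le p_l}|a_{ik}|.\tag{9}$$

Suppose that $M=\max_{k\le p_l}|x_k-w_k|$ exceeds 1. Move the first $p_l$ coordinates of $w$ the fraction $\min(1,3/(2M))$ of the way toward those of $x$. The new point satisfies the inequalities of level at most $l$ by convexity, because they involve only these coordinates. It satisfies the others by (9).

We now have two points of $\Omega$ that differ by $\min(M,3/2)>1$ in some coordinate, which is impossible. Hence $M\le1$. Since also $|w_k-z^l_k|\le1$, the lemma follows. ∎

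*Proof of the theorem, part (a).* Put $\rho_0=1$ and $\rho_l=(1+\frac{20}9\gamma_l)\rho_{l-1}$. We have

$$1+\tfrac{20}9\gamma_l=1+\tfrac13t_l(t_l+1)10^{t_l}\le18^{t_l}.\tag{10}$$

This is checked directly for $t_l\le3$, and each further increase of $t_l$ by 1 multiplies the left side by at most $50/3$. In particular $\rho_q\le18^n$.

Put $\theta_l=\gamma_ld_{p_l}\rho_{l-1}$. Starting with $x^0=x$, define

$$x^l_k=z^l_k+\frac{x^{l-1}_k-z^l_k}{1+\theta_l}\quad(k\le p_l),\qquad x^l_k=x^{l-1}_k\quad(k>p_l).$$

The map $Tx=x^q$ is affine and has the stated diagonal form.

Let $x\in\Omega(b+r)$. We show by induction that $x^l$ satisfies the inequalities of level at most $l$, and that $A_i\cdot x^l\le b_i+\delta_i\rho_l$ for every other row. For $l=0$ this follows from $r_i\le\delta_i$.

Assume the assertion for $l-1$. By lemma 2, each row of level at most $l$ has

$$A_i\cdot(x^{l-1}-z^l)\le(1+\theta_l)\sigma_i(z^l).\tag{11}$$

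Such a row involves only the first $p_l$ coordinates, so $x^l$ satisfies it. Lemma 3 now gives

$$|x^{l-1}_k-x^l_k|=\theta_l|x^l_k-z^l_k|\le2\gamma_l\rho_{l-1}d_k\qquad(k\le p_l).$$

By (8), a row of higher level increases by at most $\frac{20}9\gamma_l\rho_{l-1}\delta_i$. This completes the induction.

Thus $Tx\in\Omega$, and

$$|(x-Tx)_k|\le d_k\sum_l2\gamma_l\rho_{l-1}\le\rho_qd_k\le18^nd_k.$$

By (4), $\varphi\cdot(x-Tx)\le54^nh(\varphi)$ for every $\varphi$, as required.

*Part (b).* We repeat the induction with matrices $R_l\ge0$ in place of $\rho_l$. The assertion is that $A_i\cdot X^l\le b_iI$ for rows of level at most $l$, and that $A_i\cdot X^l\le b_iI+\delta_iR_l$ for the others. It holds for $X^0=X$ and $R_0=R$.

At step $l$, put $\Theta=\gamma_ld_{p_l}R_{l-1}$ and $S=(I+\Theta)^{1/2}$. For $k\le p_l$, set

$$W_k=S^{-1}(X^{l-1}_k-z^l_kI)S^{-1},\qquad X^l_k=z^l_kI+W_k,$$

and leave the other coordinates unchanged. Inequality (11) holds with $I+\Theta$ in place of $1+\theta_l$. So $X^l$ satisfies the inequalities of level at most $l$. Applying lemma 3 to the points $(\xi^*X^l_k\xi)_k$, for all unit vectors $\xi$, gives $\|W_k\|\le2$.

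Write $S=I+N$, so that $N\ge0$ and $2N+N^2=\Theta$. Then

$$X^{l-1}_k-X^l_k=NW_k+W_kN+NW_kN.$$

From $(2I\mp W_k)N(2I\mp W_k)\ge0$ and $\pm NW_kN\le2N^2$ we obtain

$$\pm(X^{l-1}_k-X^l_k)\le2N+2N^2+\tfrac12W_kNW_k\le2\Theta+\tfrac14W_k\Theta W_k\le d_kQ_l,$$

where

$$Q_l=2\gamma_lR_{l-1}+\frac{\gamma_l}4\sum_{j\le p_l}\frac{d_{p_l}}{d_j}W_jR_{l-1}W_j.$$

By (8), the induction continues with $R_l=R_{l-1}+\frac{10}9Q_l$.

Put $\kappa_l=\sum_{j\le p_l}d_{p_l}/d_j$. Since $|||W_jR_{l-1}W_j|||\le4|||R_{l-1}|||$, inequality (10) gives

$$|||R_l|||\le\bigl(1+\tfrac{10}9\gamma_l(2+\kappa_l)\bigr)|||R_{l-1}|||\le18^{t_l}e^{\kappa_l/2}\,|||R_{l-1}|||.$$

The numbers $d_{p_l}$ decrease by a factor of at least 10 from one cut to the next. Each column therefore contributes at most $10/9$ to $\sum_l\kappa_l$, and

$$|||R_q|||\le(18e^{5/9})^n|||R|||\le32^n|||R|||.$$

Take $Y=X^q$ and $R'=32^{-n}R_q$. Then $\pm(X_k-Y_k)\le d_k\sum_lQ_l\le d_kR_q$, and (4) gives (b).

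*Removal of the extra assumptions.* Given any consistent (1) and any $r\ge0$, consider

$$A_i\cdot x\le b_i+1/\nu,\qquad-A_i\cdot x\le\nu\qquad(i=1,\dots,m),$$

with tolerance $r_i+1/\nu$ on both inequalities. For large $\nu$ this system meets our assumptions. Its set $D$ converges to $D(r)$ as $\nu\to\infty$. Any fixed $x$ as in (a), or $X$ as in (b), satisfies the corresponding hypothesis for all large $\nu$.

For (a), pass to a subsequence on which the basis is constant and the $\alpha_i$ converge. The $\beta_i$ are bounded, because the displacement of a fixed point of $\Omega(b)$ is bounded. So they converge on a further subsequence, and the limiting map has the required properties. For (b), the matrices $Y_j$ and $R'$ remain bounded, and any limit point will serve. ∎

## 3. The Size of the Constants

Let $F_n$ and $F_m$ be measuring functions of the kind Hoffman allows: continuous, positively homogeneous, and positive away from 0. Put

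$$\chi(A)=\sup\{F_n(v):v\in D(r),\ r\ge0,\ F_m(r)\le1\}.$$

This is finite, and part (a) gives

$$F_n(x-Tx)\le54^n\chi(A)F_m(r),$$

with the same $T$ for all choices of $F_n$ and $F_m$. Taking $r=(Ax-b)^+$ recovers Hoffman's theorem. For Euclidean norms, $\chi(A)$ is the usual chi constant, which equals the best Hoffman constant of the matrix with rows $\pm A_i$.⁴

From now on, $F_n$ and $F_m$ are maximum norms. We define three constants, each as the least $c$ that serves for all consistent $b$:

- $H(A)$: every point of $\Omega(b+\mathbf1)$ is within $c$ of $\Omega(b)$.
- $H_{\rm mat}(A)$: every Hermitian tuple with $A_i\cdot X\le(b_i+1)I$ for all $i$ has a matrix solution $Y$ of (1) with $\max_j\|X_j-Y_j\|\le c$.
- $H_{\rm aff}(A)$: some affine map sends $\Omega(b+\mathbf1)$ into $\Omega(b)$ and moves none of its points by more than $c$.

By (2), $H(A)\le\chi(A)$. Equality holds once the negatives of the rows are adjoined, an operation that leaves $\chi$ unchanged. To see this, impose $A_i\cdot x=0$ on a basis and make the other right-hand sides large.

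An affine map can be applied to a tuple of matrices, and it commutes with $X\mapsto(\xi^*X_j\xi)_j$ for every unit vector $\xi$. Hence

$$H(A)\le H_{\rm mat}(A)\le H_{\rm aff}(A)\le54^n\chi(A).\tag{12}$$

For other matrix norms we use part (b). If $\pm W\le R'$, then in an eigenbasis of $W$ the singular values of $W$ are bounded by the diagonal entries of $R'$, so $|||W|||\le|||R'|||$. Take $r=\mathbf1$, and let $R$ be the sum of the positive parts of the residuals. We find that every Hermitian tuple $X$ has a solution $Y$ satisfying, in all unitarily invariant norms at once,

$$\max_j|||X_j-Y_j|||\le96^n\chi(A)\,\Big|\Big|\Big|\sum_i(A_i\cdot X-b_iI)^+\Big|\Big|\Big|.$$

One might hope to remove the exponential factor from (12), or to replace $\chi$ by $H$ in its last term. The following two cases show that neither can be done.

**Case I.** *Let $\lambda=(3+\sqrt3)/4>1$ and $n=108L$, where $L$ is a positive integer. There is a totally unimodular $2n\times n$ matrix $A$ with*

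$$\chi(A)\le n,\qquad H_{\rm mat}(A)\ge\frac{\lambda^L}{3n}.$$

*The lower bound holds already for real symmetric $X_j$ of order 4.*

**Case II.** *For every $w>0$ there is a $6\times4$ matrix $A$ with $H(A)\le2$ and $H_{\rm aff}(A)\ge w/2$.*

Other values of $n$ in case I are reached by adjoining unknowns subject only to $x_j\ge0$. Together with (12), this shows that as $n\to\infty$,

$$\sup_A\frac{H_{\rm mat}(A)}{\chi(A)}=2^{\Theta(n)},\qquad\sup_A\frac{H_{\rm aff}(A)}{\chi(A)}=2^{\Theta(n)},$$

where $A$ ranges over the matrices with $n$ columns and rank $n$. We have not determined the best bases of these exponentials.

## 4. Case I

For real symmetric matrices, define⁹

$$U\vee V=\tfrac12(U+V+|U-V|),\qquad U\wedge V=\tfrac12(U+V-|U-V|).$$

For numbers these are the maximum and minimum, and iterating them produces nothing larger than the inputs. For matrices, we first show that iteration can produce exponential growth.

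Let $P_\theta$ be the orthogonal projection onto the line at angle $\theta$ in the plane, and let $\alpha=\pi/6$. In a basis adapted to that line,

$$P_{\theta\pm\alpha}=\frac14\begin{pmatrix}3&\pm\sqrt3\\ \pm\sqrt3&1\end{pmatrix},\qquad|P_{\theta+\alpha}-P_{\theta-\alpha}|=\frac{\sqrt3}2I.\tag{13}$$

Thus $P_{\theta+\alpha}\vee P_{\theta-\alpha}=\operatorname{diag}(\lambda,\mu)$, where $\mu=(1+\sqrt3)/4>0$.

Consider the 36 matrices $P_{\theta,\psi}=P_\theta\otimes P_\psi$, where $\theta$ and $\psi$ are multiples of $\alpha$ modulo $\pi$. In the product basis adapted to $\theta$ and $\psi$,

$$\begin{aligned}&(P_{\theta+\alpha,\psi}\vee P_{\theta-\alpha,\psi})\wedge(P_{\theta,\psi+\alpha}\vee P_{\theta,\psi-\alpha})\\&\qquad=\operatorname{diag}(\lambda,0,\mu,0)\wedge\operatorname{diag}(\lambda,\mu,0,0)=\lambda P_{\theta,\psi}.\end{aligned}$$

So a round of 108 operations multiplies the whole family by $\lambda$.

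*The network.* Perform $L$ rounds, and represent the computation by a graph with 36 input nodes and $n=108L$ gates. Each gate $g$ has two parents $g',g''$. Write $\Phi_v$ for the matrix computed at node $v$.

Join $g$ to its parents by arcs $e',e''$. Direct both toward $g$ if its operation is $\vee$, and both away from $g$ if it is $\wedge$. For each arc put

$$\Lambda_e=\Phi_{\operatorname{head}(e)}-\Phi_{\operatorname{tail}(e)}.$$

Then $\Lambda_{e'}$ and $\Lambda_{e''}$ are, in some order, the positive and negative parts of $\Phi_{g'}-\Phi_{g''}$. They are positive semidefinite, and there are complementary orthogonal projections $E',E''$ with $\Lambda_{e'}E'=\Lambda_{e''}E''=0$.

Our system asks for a nonnegative flow whose net inflow is $s_g$ at each $\vee$ gate and $-s_g$ at each $\wedge$ gate. The numbers $s_g$ are chosen below, and no condition is imposed at the inputs. Conservation at $g$ reads

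$$f_{e'}+f_{e''}=s_g+Z_g,\tag{14}$$

where $Z_g$ is a signed sum of flows on arcs belonging to later gates.

Take the $n$ flows $f_{e'}$ as the unknowns $x$. Equations (14) then give $f=b-Ax$, and the condition $f\ge0$ becomes (1). When the inputs are identified, the arcs $e''$ form a spanning tree. So, up to sign, $A$ consists of an identity matrix and a network matrix, and it is totally unimodular.¹⁰ The inverse of every basis has entries $0,\pm1$, whence $\chi(A)\le n$.

*An approximate solution.* We go through the gates from last to first, choosing $s_g$ together with a scalar flow and a matrix flow. The scalar flow has $f_{e'}=0$, and (14) makes $f_{e''}\ge0$ if $s_g$ is large. This ensures that the system is consistent.

For the matrix flow, let $Z$ be the already determined matrix value of $Z_g$, and put

$$F_{e'}=s_gE'+\tfrac12(E'Z+ZE')+\tfrac12(E'-E''),$$

$$F_{e''}=s_gE''+\tfrac12(E''Z+ZE'')+\tfrac12(E''-E').$$

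Their sum is $s_gI+Z$, as (14) requires. The diagonal block of $F_{e'}$ on the range of $E''$ is $-\frac12I$, and its off-diagonal blocks do not depend on $s_g$. By the Schur complement criterion, $F_{e'}\ge-I$ for large $s_g$. The same holds for $F_{e''}$.

Choose $s_g$ large enough for all three requirements. The resulting tuple $X=(F_{e'})$ satisfies $A_i\cdot X\le(b_i+1)I$ for all $i$. Moreover, on every arc,

$$\operatorname{tr}(\Lambda_eF_e)=-\tfrac12\operatorname{tr}\Lambda_e.$$

*Distance to a solution.* Let $Y$ be any Hermitian solution, with flows $G_e\ge0$. Counting only the 72 $\vee$ gates of the last round and using (13), we have

$$\sum_e\operatorname{tr}\Lambda_e(G_e-F_e)\ge\tfrac12\sum_g\operatorname{tr}|\Phi_{g'}-\Phi_{g''}|\ge36\sqrt3\,\lambda^{L-1}.$$

The left side equals $\sum_v\operatorname{tr}(\Phi_vC_v)$, where $C_v$ is the net inflow of $G-F$ at $v$. This inflow vanishes at every gate. At the inputs, $\Phi_v$ is a projection of rank one, and 144 arcs meet the inputs in all. Since the entries of $A$ are $0,\pm1$, the left side is at most $144n\max_j\|X_j-Y_j\|$. Therefore

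$$\max_j\|X_j-Y_j\|\ge\frac{\sqrt3\,\lambda^{L-1}}{4n}\ge\frac{\lambda^L}{3n}.\qquad∎$$

## 5. Case II

Take unknowns $x,y,u,v$, a number $N\ge1$, and the system

$$\begin{aligned}y&\le b_1,&-Ny&\le b_2,\\N(x-y)&\le b_3,&N(-x-y)&\le b_4,\\N(y+x-u/w)&\le b_5,&N(y-x-v/w)&\le b_6.\end{aligned}$$

Suppose that it is consistent, and that a point violates no inequality by more than 1. Let $K$ be the constant $H$ of the last five rows when $N=1$. A move of at most $K/N$ satisfies those five inequalities and leaves $y\le b_1+1+K/N$.

If now $y=b_1+\epsilon$ with $\epsilon>0$, lower $y$ to $b_1$. Some solution has $y\le b_1$, so the second inequality still holds, and the interval allowed for $x$ by the third and fourth is not empty. Each end of this interval has moved by $\epsilon$. We can therefore return $x$ to it by a move of at most $\epsilon$. Neither $y+x$ nor $y-x$ has increased, so the last two inequalities still hold. Thus $H(A)\le1+2K/N$, which is at most 2 for large $N$.

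Now take $b+\mathbf1=(2,0,2N,2N,0,0)$. The system (1) is solved by $x=0$, $y=1$ and large $u,v$. Let an affine map send $\Omega(b+\mathbf1)$ into $\Omega(b)$, with displacement $\Delta=(\Delta_x,\Delta_y,\Delta_u,\Delta_v)$ of norm at most $c$. Wherever the $i$th inequality of $\Omega(b+\mathbf1)$ is tight, we must have $A_i\cdot\Delta\le-1$.

Consider the face on which the last two inequalities are tight. It is parametrized affinely by the trapezoid $0\le y\le2$, $|x|\le y+2$, and on it

$$\Delta_y+|\Delta_x|\le c/w.$$

At the lower vertices $(\pm2,0)$ we have $\Delta_y\ge0$, and hence $|\Delta_x|\le c/w$. At the upper vertices $(\pm4,2)$ we have $\pm\Delta_x\le\Delta_y\le-1$. The upper edge is parallel to the lower edge and twice as long. Since $\Delta$ is affine,

$$2\le\Delta_x(-4,2)-\Delta_x(4,2)=2\bigl(\Delta_x(-2,0)-\Delta_x(2,0)\bigr)\le4c/w.$$

Hence $c\ge w/2$. ∎

---

¹ A. J. Hoffman, On approximate solutions of systems of linear inequalities, J. Research Nat. Bur. Standards 49 (1952), 263–265.

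² S. M. Robinson, An application of error bounds for convex programming in a linear space, SIAM J. Control 13 (1975), 271–273.

³ O. Güler, A. J. Hoffman and U. G. Rothblum, Approximations to solutions to systems of linear inequalities, SIAM J. Matrix Anal. Appl. 16 (1995), 688–696; J. Peña, J. Vera and L. Zuluaga, New characterizations of Hoffman constants for systems of linear constraints, arXiv:1905.02894. For bounds in terms of circuits, see F. Ekbatani, B. Natura and L. A. Végh, Circuit imbalance measures and linear programming, arXiv:2108.03616.

⁴ J. Peña, J. Vera and L. Zuluaga, Equivalence and invariance of the chi and Hoffman constants of a matrix, arXiv:1905.06366, proposition 2 and theorem 2.

⁵ A. Ben-Tal, A. Goryashko, E. Guslitzer and A. Nemirovski, Adjustable robust solutions of uncertain linear programs, Math. Programming 99 (2004), 351–376; D. Bertsimas and V. Goyal, On the power and limitations of affine policies in two-stage adaptive optimization, Math. Programming 134 (2012), 491–531.

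⁶ A. Bluhm, I. Nechita and S. Schmidt, Polytope compatibility – from quantum measurements to magic squares, arXiv:2304.10920.

⁷ S. Vavasis and Y. Ye, A primal-dual interior point method whose running time depends only on the constraint matrix, Math. Programming 74 (1996), 79–120; D. Dadush, S. Huiberts, B. Natura and L. A. Végh, A scaling-invariant algorithm for linear programming whose running time depends only on the constraint matrix, Proc. STOC 2020.

⁸ The Minkowski–Radon inequality. See T. Bonnesen and W. Fenchel, Theorie der konvexen Körper, Berlin, 1934, no. 34.

⁹ The operation $\vee$ and its associated projections are familiar from the discrimination of two quantum states. See C. W. Helstrom, Quantum Detection and Estimation Theory, New York, 1976.

¹⁰ A. Schrijver, Theory of Linear and Integer Programming, Chichester, 1986, section 19.3.
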